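# Certified Out-of-Sample Generalization for ReLU Networks in Any Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Winckelman and Foucart bound the uniform error of a regression model by its approximation, training, and measurement errors, using a stability constant $\eta$ of the model family. They construct ReLU networks with a moderate $\eta$ in one variable and leave the multivariate problem open. We solve that problem in every dimension, for scattered data. The crux is a maximum principle for the difference of two linear splines on unrelated triangulations. It gives $\eta\le 1+\varepsilon$ for the union of the spline spaces over *all* shape-regular triangulations that the data resolve.

We then enlarge this union to a family of ReLU networks of linear size that still has $\eta\le1+\varepsilon$ and fits any labels exactly. The training error disappears from the bound, and the remaining constants are $2+\varepsilon$ and $1+\varepsilon$, whereas no method can go below $2$ and $1$. For fixed dimension, shape regularity, and $\varepsilon$, the fit takes polynomial time. We also determine the exact constants in the general bound and answer a question of Winckelman and Foucart in the negative.

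**Keywords:** unisolvence, optimal recovery, generalization, free triangulations, Lipschitz extension

## 1 Introduction

Can a multivariate ReLU network choose where it bends, and still come with a guarantee on its error at every input? We show that it can.

We observe labels $y_i\approx f(x_i)$ at distinct sites $x_1,\dots,x_m$ of a compact set $\mathcal X\subset\mathbb R^d$. Throughout, $|\cdot|$ is the maximum norm on vectors, $B(x,r)$ is a closed ball for this norm, and $\Lambda f:=(f(x_1),\dots,f(x_m))$. For $\Sigma\subset C(\mathcal X)$, let $\eta=\eta(\Sigma)$ be the least constant such that

$$\|S-Z\|_\infty\le\eta\,|\Lambda S-\Lambda Z|\qquad\text{for all }S,Z\in\Sigma.$$

If $\eta<\infty$, then $\Sigma$ is *unisolvent*, meaning that $\Lambda$ is injective on it. In this setting, the main theorem of Winckelman and Foucart (2026, Theorem 4) states that every $S\in\Sigma$ obeys

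$$\|f-S\|_\infty\le(1+\eta)\operatorname{dist}(f,\Sigma)+\eta\,|y-\Lambda S|+\eta\,|y-\Lambda f|. \tag{1}$$

Two things limit this result. First, even after exact minimization of the training error $|y-\Lambda S|$, it leaves the constants $1+2\eta$ and $2\eta$ in front of the other two terms. Second, its authors obtain a nonlinear family with a usable $\eta$ only for $d=1$, where they reach $\eta=3$ on equispaced sites by confining the breakpoints to alternate gaps. Their Section 8 asks for a multivariate family with a moderate $\eta$, approximation power beyond vector spaces, and a tractable fitting algorithm, on a full domain with scattered sites.

We remove both limitations. On $\mathcal X=[0,1]^d$, let $\Sigma_{\kappa,\theta}$ consist of all continuous piecewise linear functions on all triangulations with shape regularity $\kappa$ whose simplices are sampled at relative resolution $\theta$ (Definition 5). The vertices, their number, their connections, and the values at them are all free. Given $0<\varepsilon\le1$, take $\theta=(\varepsilon/(21d\kappa^2))^{d+4}$. Our main result, Theorem 9, produces from any labels $y$ a ReLU network $S_y$ with $O(m)$ weights such that, for *all* $f\in C(\mathcal X)$,

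$$\|f-S_y\|_\infty\le(2+\varepsilon)\operatorname{dist}(f,\Sigma_{\kappa,\theta})+(1+\varepsilon)\,|y-\Lambda f|. \tag{2}$$

The family of these networks contains $\Sigma_{\kappa,\theta}$ and has $\eta\le1+\varepsilon$. Since $\theta$ does not depend on $m$, well-spread sites allow a number of linear pieces proportional to $m$.

The constants in (2) are optimal up to $\varepsilon$. The constants in the sampling density, network size, and running time are very large, so our algorithm is tractable in the sense of complexity theory only.

## 2 Relation to Other Work

The link between recovery bounds and inverse stability on $\Sigma-\Sigma$ also appears in Keriven and Gribonval (2018) and Cohen et al. (2022). In our notation, the latter obtain the constants $(1+2\eta,\,2\eta)$ for a best fit and $(2+2\eta,\,1+2\eta)$ for an interpolating estimator. They verify stability for indicators of half-planes observed through cell averages. We share their strategy of proving stability on a small stencil and reconstructing locally.

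The closest result for neural networks is due to Grohs and Trödler (2026). They show that $2P+1$ generic samples give $\eta<\infty$ for tanh networks with $P$ parameters, on compact sets of regular parameters. Their sample count is far smaller than ours, but their constant comes from compactness and their algorithms converge locally. We obtain a constant near $1$, uniformly in the size of the model, with an algorithm that needs no initial guess. Hong et al. (2026) give ReLU networks of linear size with uniform guarantees for Lipschitz targets under random noise, which is a first-order benchmark. For ReLU networks restricted only by architecture and weight norms, Berner et al. (2023) show that uniform recovery needs exponentially many samples. Our sample requirement is also exponential in $d$.

Locating a singularity between data sites is the idea of subcell resolution (Harten, 1989; Aràndiga et al., 2005). Amir and Levin (2016) approximate multivariate functions with smooth creases to high order. The new feature of (2) is that it holds for every target and every label vector, and competes with arbitrary junctions of creases in a regular mesh. Differences of splines on unrelated partitions were studied by Lind and Petrushev (2015), who prove Bernstein inequalities in Besov norms.

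Section 3 relies on classical ideas. We use the extension formula of McShane (1934), discretized according to the distance from a closed set as in Whitney (1934). Lancien and Randrianantoanina (2005) showed that Lipschitz maps from subsets of $(\mathbb R^n,|\cdot|)$ into spaces of continuous functions extend with no loss in the constant. We accept a small loss to get a formula with boundedly many terms. Winckelman and Foucart already note that $1+\eta$ is an intrinsic error in the sense of optimal recovery.

## 3 Stable Completions and the Exact Constants

One way to make training easy is to enlarge the model until it fits every label vector. The point is to do so while keeping $\eta$ under control.

**Definition 1** ***Stable Completion***
*An $L$-stable completion of $\Sigma$ is a family $\{S_y:y\in\mathbb R^m\}\subset C(\mathcal X)$ such that, for all $y,y'\in\mathbb R^m$ and $Z\in\Sigma$,*

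$$\Lambda S_y=y,\qquad S_{\Lambda Z}=Z,\qquad \|S_y-S_{y'}\|_\infty\le L|y-y'|.$$

Such a family contains $\Sigma$ and has $\eta\le L$. We will repeatedly use that pointwise minima and maxima of $L$-Lipschitz maps of $y$ are $L$-Lipschitz. A "power of two" may have any integer exponent.

**Lemma 2** ***Lipschitz Extension with Boundedly Many Terms***
*Let $A\subset\mathbb R^n$ be closed and non-empty, let $Q$ be compact, and let $T:A\to C(Q)$ be $\eta$-Lipschitz. For $0<\gamma\le1$, the map $T$ has a $(1+7\gamma)\eta$-Lipschitz extension $F:\mathbb R^n\to C(Q)$ such that each $F(y)$ is a convex combination of two functions of the form*

$$\min_{a\in A'}\big(T(a)+(1+\gamma)\eta\,|y-a|\big),\qquad A'\subset A,\quad \operatorname{card}(A')\le(20/\gamma^2)^n. \tag{3}$$

**Proof 2** Write $u_a(y):=T(a)+(1+\gamma)\eta|y-a|$. The triangle inequality gives, pointwise on $Q$,

$$|u_a(y)-u_{a'}(y)|\le3\eta|a-a'|,\qquad u_a(y)-u_{a'}(y)\ge\gamma\eta|y-a|-3\eta|y-a'|. \tag{4}$$

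When $t$ is a power of two, form $A_t$ by taking the lexicographically first point of $A$ in each closed cube of the grid $\gamma t\mathbb Z^n$ that meets $A$. Put $A_0:=A$. For these values of $t$, define $U(y,t):=\inf_{a\in A_t}u_a(y)$. By (4), this is a bounded function on $Q$, and

$$0\le U(y,t)-U(y,0)\le3\gamma\eta t.$$

Extend $U$ to all $t\ge0$ by linear interpolation between consecutive powers of two. In the supremum norm, $U$ is then $(1+\gamma)\eta$-Lipschitz in $y$ and $6\gamma\eta$-Lipschitz in $t$. Hence

$$F(y):=U\big(y,\operatorname{dist}(y,A)\big)$$

is $(1+7\gamma)\eta$-Lipschitz. If $y\in A$, then $F(y)=T(y)$, which is (3) with $A'=\{y\}$.

Otherwise, let $t$ be either of two consecutive powers of two enclosing $\operatorname{dist}(y,A)$. Some $a'\in A_t$ has $|y-a'|\le3t$. By (4), the points $a$ with $|y-a|>9t/\gamma$ can be omitted from the infimum defining $U(y,t)$. At most $(18/\gamma^2+2)^n$ points remain. This proves (3), and also shows that $F(y)$ is continuous. ■

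Winckelman and Foucart also consider the least single constant $M$ that can replace all three coefficients in (1), and show that $\eta\le M\le1+\eta$. The next theorem closes this gap as well.

**Theorem 3** ***Removing the Training Error, with Optimal Constants***
*Let $\Sigma\subset C(\mathcal X)$ have at least two elements and $\eta<\infty$. For every $L>\eta$, it has an $L$-stable completion. Any $L$-stable completion satisfies*

$$\|f-S_y\|_\infty\le(1+L)\operatorname{dist}(f,\Sigma)+L\,|y-\Lambda f|\qquad\text{for all }f,\ y. \tag{5}$$

*Conversely, suppose that $\mathcal X$ has no isolated points. If any map $R:\mathbb R^m\to C(\mathcal X)$ satisfies $\|f-R(y)\|_\infty\le M_1\operatorname{dist}(f,\Sigma)+M_2|y-\Lambda f|$ for all $f$ and $y$, then $M_1\ge1+\eta$ and $M_2\ge\eta$. Moreover, $M=1+\eta$.*

**Proof 3** The inverse of $\Lambda|_\Sigma$ extends to an $\eta$-Lipschitz map $T$ on the closure of $\Lambda(\Sigma)$, with $\Lambda T(a)=a$. Apply Lemma 2 to $T$ and to $-T$, with $(1+7\gamma)\eta\le L$, and call the extensions $F^+$ and $-F^-$. Since $\eta\ge1$, formula (3) gives $F^-(y)(x_i)\le y_i\le F^+(y)(x_i)$. Take continuous $\varphi_i:\mathcal X\to[0,1]$ with disjoint supports and $\varphi_i(x_i)=1$. Then

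$$S_y:=\max\Big\{F^-(y),\ \min\Big\{\sum_iy_i\varphi_i,\ F^+(y)\Big\}\Big\}$$

is an $L$-stable completion. For any such completion and any $Z\in\Sigma$, we have $\|f-S_y\|_\infty\le\|f-Z\|_\infty+L|\Lambda Z-y|$, which implies (5).

For the converse, take distinct $S,Z\in\Sigma$ and a point $x$ that is not a site. Write $w:=S-Z$ and $E:=|\Lambda w|>0$. Exchanging $S$ and $Z$ if necessary, assume $w(x)\ge0$. Choose $u\in C(\mathcal X)$ with $\Lambda u=\Lambda w$, $u(x)=-E$, and $\|u\|_\infty=E$.

The functions $S-u/2$ and $Z+u/2$ have the same labels, lie within $E/2$ of $\Sigma$, and differ by $w(x)+E$ at $x$. Thus $M_1E\ge w(x)+E$. The labels $\Lambda(S+Z)/2$ are within $E/2$ of both $\Lambda S$ and $\Lambda Z$, so $M_2E\ge w(x)$. Finally, $f=Z+u$ and $y=\Lambda f=\Lambda S$ give $ME\ge w(x)+E$. The admissible points $x$ are dense, so the supremum of $w(x)/E$ over all choices is $\eta$. ■

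For the univariate family of Winckelman and Foucart with $\eta=3$, this improves the constants $(7,6)$ of an exact best fit to $(4+\varepsilon,3+\varepsilon)$. The harder task is to find a large multivariate set with a small $\eta$.

## 4 Why Sampling Every Linear Region is Not Enough

The Question in Section 8 of Winckelman and Foucart (2026) proposes a candidate. Group planar sites into triples spanning disjoint triangles, and consider continuous piecewise linear functions in which every maximal linear region contains one of the triangles. Must such a set be unisolvent on the convex hull of the sites? They prove this for two triangles. It fails for four.

**Proposition 4** ***A Pinwheel Counterexample***
*Take one triangle in each open quadrant of $\mathbb R^2$. There are two continuous piecewise linear functions that agree on the triangles and differ in their convex hull, although each maximal linear region of either function contains one of the triangles.*

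**Proof 4** Fix $t>0$. Outside the square $(-t,t)^2$, let both $S(u,v)$ and $Z(u,v)$ equal

$$\begin{aligned}
\ell_1&:=t-u+v&&\text{on }\{u\ge t,\ v\ge-t\},&\qquad \ell_2&:=u+v-t&&\text{on }\{u\le t,\ v\ge t\},\\
\ell_3&:=t+u-v&&\text{on }\{u\le-t,\ v\le t\},&\qquad \ell_4&:=-u-v-t&&\text{on }\{u\ge-t,\ v\le-t\}.
\end{aligned}$$

These formulas agree where their regions meet. Inside the square, set

$$S:=\min\{\ell_1,\ell_3\}=t-|u-v|,\qquad Z:=\max\{\ell_2,\ell_4\}=|u+v|-t.$$

On the sides $u=t$, $v=t$, $u=-t$, $v=-t$, both take the values $v$, $u$, $-v$, $-u$, as do the outer formulas. So both functions are continuous. Each linear half of the square shares a side with the outer region carrying the same formula. Hence each function has exactly four maximal linear regions, and for small $t$ these contain the four triangles.

The origin is in the convex hull of the triangles, since no linear functional is positive at a point of every open quadrant. There, $S-Z=2t$. ■

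The mechanism resembles the non-uniqueness of roofs over a polygon (Aichholzer et al., 1995). More samples away from the origin do not help, because $t$ can be arbitrarily small. The regions here are large, but they meet along very short edges. A regular triangulation rules this out.

## 5 Splines on Free Triangulations

From now on, $\mathcal X=[0,1]^d$. For a simplex $\sigma$, let $D(\sigma)$ be its diameter and $r(\sigma)$ the largest radius of a ball inside it, both in the maximum norm.

**Definition 5** ***Regular Meshes Resolved by the Data***
*A mesh is a finite family of $d$-simplices in $\mathcal X$, any two of which are disjoint or meet in a common face. A spline on it is a continuous function on its union that is affine on each simplex. The mesh is*

- *$\kappa$-regular if $D(\sigma)\le\kappa\,r(\tau)$ whenever $\sigma\cap\tau\ne\varnothing$, including when $\sigma=\tau$;*
- *$\theta$-sampled if every point of each simplex $\sigma$ is within $\theta D(\sigma)$ of a site.*

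*We write $\Sigma_{\kappa,\theta}$ for the set of all splines on all $\kappa$-regular, $\theta$-sampled meshes that cover $\mathcal X$.*

Necessarily $\kappa\ge2$. We always assume that $\Sigma_{\kappa,\theta}$ is non-empty. This holds once $\kappa\ge2d$ and every point is within $\theta$ of a site, as the standard triangulation of the cube into $d!$ simplices shows. The sites need not be separated, and the meshes may be finer where the sites are denser. Every ReLU network is a spline on some mesh, so it belongs to $\Sigma_{\kappa,\theta}$ for a suitable $\kappa$ and dense enough sites.

We need two elementary facts about a $\kappa$-regular mesh. The *hat function* of a vertex is the spline equal to $1$ there and to $0$ at all other vertices.

**(a)** If $z\in\sigma$ and $0<R\le D(\sigma)$, then $\sigma\cap B(z,R)$ contains a ball of radius $R/\kappa$. To see this, shrink $\sigma$ toward $z$ by the factor $R/D(\sigma)$.

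**(b)** The hat function of a vertex $v$ of $\tau$ is $\kappa/(2D(\tau))$-Lipschitz on any convex set covered by the mesh. Indeed, its values lie in $[0,1]$, and each simplex with vertex $v$ contains a ball of radius $D(\tau)/\kappa$. If this hat function is positive at $z$, then every simplex containing $z$ has $v$ as a vertex.

The difference of two splines is affine on the intersections of their simplices. These intersections can be arbitrarily small and miss all the sites. The next lemma, which is the heart of the paper, shows that no large value can hide in them. For $0<\delta\le d/(d+1)$, put

$$\zeta:=\frac{\delta^{d+1}}{24d^2\kappa^4}. \tag{6}$$

**Lemma 6** ***A Local Maximum Principle for Two Unrelated Meshes***
*Let $x\in\mathcal X$, $\rho>0$, and $\Omega:=\mathcal X\cap B(x,2\rho)$. Let $S$ and $Z$ be splines on two $\kappa$-regular meshes that both cover $\Omega$ and have $r(\sigma)\ge\rho$ for all their simplices. If a finite set $Y\subset\Omega$ meets every ball of radius $2\zeta\rho$ contained in $\Omega$, then*

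$$|S(x)-Z(x)|\le(1+7d\kappa^2\delta)\max_Y|S-Z|.$$

The idea is to move $x$ deep into a simplex of $Z$ along at most $d$ rays. On each ray, we control where the affine pieces of $S-Z$ extrapolate to at the origin of the ray. No bound on the slopes of $S$ or $Z$ is needed.

**Proof 6** Write $w:=S-Z$ and $E:=\max_Y|w|$. Define

$$t_k:=\frac{\rho\delta^k}{d^2},\qquad r_*:=\frac{t_d}{3\kappa^2},\qquad h:=2\zeta\rho=\frac{\delta r_*}{4\kappa^2},$$

$$E_1:=(1+\delta/2)E,\qquad E_2:=(1+4d\kappa^2\delta)E_1\le(1+7d\kappa^2\delta)E.$$

*Step 1: if $B(z,r_*)\subset\Omega$ lies in one simplex of either mesh, then $|w(z)|\le E_1$.*

Intersect this ball with a simplex of the other mesh that contains $z$. On the resulting convex set $P$, the function $w$ is affine. Let $g$ be its Lipschitz constant there, and let $e$ be a unit vector along which it increases at rate $g$. By (a), $P$ contains a ball $B(c,r_*/\kappa)$. That ball contains points of $Y$ within $h$ of $c\pm(r_*/\kappa-h)e$, whence

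$$2E\ge2g(r_*/\kappa-2h)\ge gr_*/\kappa.$$

By (a) again, $P$ contains a point of $Y$ within $\kappa h$ of $z$. Thus $|w(z)|\le E+g\kappa h\le E_1$.

*Step 2: extrapolation.* Let $0\le k<d$, $R:=t_k/\kappa$, and $s:=dt_{k+1}$. Suppose that $z\in B(x,3\rho/2)$ lies in a simplex $\sigma$ of the mesh of $S$, and let $\ell_\sigma$ be the affine function equal to $S$ on $\sigma$. Suppose also that $|z-q|\le s$ and that $Z$ is affine on the segment $[q,c]$ for every $c\in\mathcal X\cap B(z,R)$. We claim that

$$|\ell_\sigma(q)-Z(q)|\le E_2. \tag{7}$$

Since $R\le\rho/2$, the convex set $\sigma\cap B(z,R)$ lies in $\Omega$. By (a), it contains a ball $B(c,R/\kappa)$, and $R/\kappa\ge r_*$. Put

$$\beta:=\frac{2\kappa s}{R}=2d\kappa^2\delta,\qquad c':=\frac{q+\beta c}{1+\beta}.$$

By convexity, $\sigma\cap B(z,R)$ contains the ball of center $(z+\beta c)/(1+\beta)$ and radius $2s/(1+\beta)$. This center is within $s/(1+\beta)$ of $c'$. So the set also contains the ball around $c'$ of radius

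$$\frac{s}{1+\beta}\ge\frac{dt_d}{3d\kappa^2}=r_*.$$

Step 1 therefore applies at both $c$ and $c'$. Since $\ell_\sigma-Z$ is affine on $[q,c]$,

$$|\ell_\sigma(q)-Z(q)|=|(1+\beta)w(c')-\beta w(c)|\le(1+2\beta)E_1=E_2.$$

*Step 3: moving away from the faces.* Take a simplex $\tau\ni x$ of the mesh of $Z$, and write $D:=D(\tau)\ge2\rho$. By continuity, it suffices to prove $|w(z_0)|\le E_2$ for every interior point $z_0$ of $\tau$ within $\rho/2$ of $x$. Order the vertices $v_0,\dots,v_d$ of $\tau$ so that their barycentric coordinates satisfy $\lambda_0(z_0)\ge\dots\ge\lambda_d(z_0)$. We construct interior points $z_1,\dots,z_d$ of $\tau$ such that

$$D\lambda_j(z_k)\ge t_k\ \text{ for } j\le k,\qquad\lambda_{k+1}(z_k)\ge\dots\ge\lambda_d(z_k),\qquad|z_k-z_0|\le k\rho/d, \tag{8}$$

and

$$|w(z_{k+1})|\le E_2\quad\Longrightarrow\quad|w(z_k)|\le E_2. \tag{9}$$

For $k=0$, (8) holds because $D\lambda_0(z_0)\ge2\rho/(d+1)\ge t_0$.

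Suppose $z_k$ is given, with $k<d$. If $D\lambda_{k+1}(z_k)\ge t_{k+1}$, take $z_{k+1}:=z_k$. Otherwise, let $\mu:=\sum_{j>k}\lambda_j(z_k)$ and write $z_k=p(\mu)$, where

$$p(t):=(1-t)q+tq',\qquad q\in\operatorname{conv}\{v_0,\dots,v_k\},\quad q'\in\operatorname{conv}\{v_{k+1},\dots,v_d\}.$$

Set $\mu':=\mu t_{k+1}/(D\lambda_{k+1}(z_k))$ and $z_{k+1}:=p(\mu')$. Since $\mu\le d\lambda_{k+1}(z_k)$,

$$\mu<\mu'\le\frac{dt_{k+1}}{D}\le\frac{\delta}{2d}.$$

In particular, $1-\mu'>1/2$ and $1-\mu'\ge\delta$. For $\mu\le t\le\mu'$ and $j\le k$, we have

$$D\lambda_j(p(t))\ge(1-\mu')t_k,\qquad|p(t)-z_k|\le|p(t)-q|\le dt_{k+1}\le\rho/d. \tag{10}$$

The coordinates with $j>k$ are all multiplied by the same factor, and $D\lambda_{k+1}(z_{k+1})=t_{k+1}$. So (8) holds for $k+1$.

To prove (9), take $z=p(t)$ with $\mu\le t\le\mu'$. By (8) and (10), $z\in B(x,3\rho/2)$. By (10) and (b), the hat functions of $v_0,\dots,v_k$ are positive on $\mathcal X\cap B(z,t_k/\kappa)$. Every point of this set therefore lies in a simplex of $Z$ that contains $q$. Thus (7) holds for every simplex $\sigma$ of $S$ containing $z$.

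Now split $[\mu,\mu']$ into finitely many intervals, on each of which $p(t)$ stays in one such $\sigma$. Because $Z(p(t))$ is affine on all of $[0,1]$, on each interval

$$w(p(t))=\alpha+\alpha't,\qquad\text{where }\ |\alpha|=|\ell_\sigma(q)-Z(q)|\le E_2.$$

It follows that the continuous functions $(\pm w(p(t))-E_2)/t$ are both non-decreasing on $[\mu,\mu']$. If they are non-positive at $\mu'$, they are non-positive at $\mu$. This is (9).

Finally, (8) and (b) show that $B(z_d,r_*)\subset\tau\cap\Omega$. Step 1 gives $|w(z_d)|\le E_1\le E_2$, and (9) carries this bound back to $z_0$. ■

Next, we attach to each site a patch whose size reflects the local density of the data. Let $\rho_i$ be the smallest power of two such that every point of

$$\Omega_i:=\mathcal X\cap B(x_i,3\rho_i)$$

is within $\zeta\rho_i$ of a site. It exists: the condition holds for radii at least $1/\zeta$, and fails for radii below both $1/2$ and half the least distance between sites. Put $Q_i:=\mathcal X\cap B(x_i,\rho_i)$, and choose a maximal $\zeta\rho_i$-separated subset $Y_i$ of the sites in $\Omega_i$. Finally, let $G_i$ be the set of splines on $\kappa$-regular meshes that cover $\Omega_i$ and whose simplices all meet $\Omega_i$ and have $r(\sigma)\ge\rho_i$.

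**Lemma 7** ***Reduction to Patches of Bounded Complexity***
*Suppose that $\theta\le\zeta/(4d\kappa^2)$. Then:*

1. *The balls $B(x_i,\rho_i/2)$ cover $\mathcal X$.*
2. *Each element of $\Sigma_{\kappa,\theta}$ agrees on $\Omega_i$ with an element of $G_i$.*
3. *The set $Y_i$ has at most $(1+6/\zeta)^d$ points, and the meshes defining $G_i$ have at most $(4\kappa)^d$ simplices.*
4. *All $S,Z\in G_i$ satisfy $\max_{Q_i}|S-Z|\le(1+7d\kappa^2\delta)\max_{Y_i}|S-Z|$.*

**Proof 7** For item 1, let $x_i$ be a nearest site to $x$. It is then a nearest site to every point of the segment $[x_i,x]$. If $|x-x_i|>\rho_i/2$, this segment contains a point of $\Omega_i$ at distance $\rho_i/2>\zeta\rho_i$ from the sites, a contradiction.

For item 2, fix a $\kappa$-regular, $\theta$-sampled mesh covering $\mathcal X$, and a simplex $\sigma\ni x_i$ of diameter $D$. Some vertex of $\sigma$ has a hat function that is at least $1/(d+1)$ at $x_i$. Let $\rho$ be the power of two with $D/(8d\kappa)<\rho\le D/(4d\kappa)$. By (b), that hat function is positive on $\mathcal X\cap B(x_i,3\rho)$. Every simplex $\tau$ meeting this set thus touches $\sigma$, so

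$$r(\tau)\ge D/\kappa\ge\rho,\qquad\theta D(\tau)\le\theta\kappa D/2\le\zeta\rho.$$

The second inequality gives $\rho_i\le\rho$. By the first, the simplices meeting $\Omega_i$ form a mesh of the kind defining $G_i$.

Item 3 follows by comparing volumes. For the simplices, (a) shows that each contains a ball of radius $\rho_i/\kappa$ inside $B(x_i,4\rho_i)$.

For item 4, consider a ball of radius $2\zeta\rho_i$ inside $\Omega_i$. There is a site within $\zeta\rho_i$ of its center, and a point of $Y_i$ within $\zeta\rho_i$ of that site. So Lemma 6 applies at every $x\in Q_i$, with $\rho=\rho_i$ and $Y=Y_i\cap B(x,2\rho_i)$. ■

**Theorem 8** ***Bounding $\eta$ for All Regular Meshes at Once***
*For any sites and any $0<\delta\le d/(d+1)$,*

$$\theta\le\frac{\delta^{d+1}}{96d^3\kappa^6}\quad\Longrightarrow\quad\eta(\Sigma_{\kappa,\theta})\le1+7d\kappa^2\delta.$$

*In particular, $\Sigma_{\kappa,\theta}$ is unisolvent as soon as $\theta\le1/(384d^3\kappa^6)$.*

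**Proof 8** Combine (6) with items 1, 2, and 4 of Lemma 7. For the last statement, take $\delta=d/(d+1)$, so that $\delta^{d+1}\ge1/4$. ■

## 6 Designing a Network with Zero Training Error

Fitting within $\Sigma_{\kappa,\theta}$ would mean searching over all meshes. Applying Theorem 3 directly would give a formula with exponentially many terms in $m$. We avoid both problems by extending on each patch separately, and then joining the patches with minima and maxima. The local meshes never have to fit together.

**Theorem 9** ***Main Result: Multivariate ReLU Networks with $\eta\le1+\varepsilon$***
*Let $d\ge1$, $\kappa\ge2$, $0<\varepsilon\le1$, and $\theta:=(\varepsilon/(21d\kappa^2))^{d+4}$. There is a constant $C=C(d,\kappa,\varepsilon)$ such that, for any distinct sites $x_1,\dots,x_m\in[0,1]^d$ with $\Sigma_{\kappa,\theta}\neq\varnothing$, the following hold.*

1. *The set $\Sigma_{\kappa,\theta}$ has a $(1+\varepsilon)$-stable completion $\{S_y\}$ in which every $S_y$ is a ReLU network with at most $Cm$ non-zero weights and depth at most $C+\log_2m$.*
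2. *The bound (2) holds for all $f$ and $y$. No recovery map satisfies such a bound with a first constant below $2$ or a second constant below $1$.*
3. *For fixed $d$ and fixed rational $\kappa$ and $\varepsilon$, and for rational sites and labels, the weights of $S_y$ are real algebraic numbers computable in time polynomial in the length of the input.*

**Proof 9** Item 2 follows from item 1 and Theorem 3, because $\eta\ge1$. Item 3 is proved in Appendix A. For item 1, set $\delta:=\varepsilon/(21d\kappa^2)$ and $L:=1+\varepsilon$. Then $\theta=\delta^{d+4}\le\zeta/(4d\kappa^2)$, so Lemma 7 applies, with $1+7d\kappa^2\delta=1+\varepsilon/3$.

*Local networks.* Let $A_i\subset\mathbb R^{Y_i}$ be the closure of $\{Z|_{Y_i}:Z\in G_i\}$. By Lemma 7, the rule $Z|_{Y_i}\mapsto Z|_{Q_i}$ defines a $(1+\varepsilon/3)$-Lipschitz map $T_i:A_i\to C(Q_i)$.

Each $T_i(a)$ is piecewise affine with at most $N:=\lfloor(4\kappa)^d\rfloor$ pieces. Indeed, it is a uniform limit on $Q_i$ of elements of $G_i$. Along a subsequence, their meshes have the same number of simplices and their vertices converge. The limit simplices are non-degenerate and cover $Q_i$. On the interior of the intersection of $Q_i$ with any one of them, $T_i(a)$ is locally a limit of affine functions, hence affine.

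A continuous piecewise affine function on a convex domain, with pieces $\ell_1,\dots,\ell_N$, equals $\max_{J\in\mathcal J}\min_{j\in J}\ell_j$ for some family $\mathcal J$ of subsets of $\{1,\dots,N\}$ (Ovchinnikov, 2002). So $T_i(a)$ is a ReLU network of bounded size, where "bounded" refers to a bound depending only on $d,\kappa,\varepsilon$.

Apply Lemma 2 to $T_i$ with $\gamma:=\varepsilon/21$. Let $F_i(y)$ be the value of the extension at the labels of $Y_i$. Since $(1+\varepsilon/3)^2\le L$, the map $F_i:\mathbb R^m\to C(Q_i)$ is $L$-Lipschitz. By (3), each $F_i(y)$ is a ReLU network of bounded size. By item 2 of Lemma 7,

$$F_i(\Lambda Z)=Z\ \text{ on }Q_i\qquad\text{for every }Z\in\Sigma_{\kappa,\theta}. \tag{11}$$

*Joining the patches.* Put $b:=L|y|$ and $\chi_i(x):=\min\{1,\operatorname{ReLU}(2-2|x-x_i|/\rho_i)\}$. Define

$$W_i:=\min\big\{b,\ \max\{F_i(y),\ b(1-2\chi_i)\}\big\},\qquad W:=\min_iW_i. \tag{12}$$

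On $\mathcal X\setminus Q_i$ we have $W_i=b$, whatever values the network for $F_i(y)$ takes there. So $y\mapsto W$ is $L$-Lipschitz into $C(\mathcal X)$.

If $y=\Lambda Z$ with $Z\in\Sigma_{\kappa,\theta}$, then $\|Z\|_\infty\le b$ by Theorem 8, since $0\in\Sigma_{\kappa,\theta}$. By (11), $W_i\ge Z$ on $\mathcal X$, with equality on $\mathcal X\cap B(x_i,\rho_i/2)$. These sets cover $\mathcal X$, so $W=Z$.

*Fitting the labels.* Fix $K$ with $K|x_i-x_j|\ge1$ for all $i\ne j$ and $K\varepsilon\rho_i\ge2$ for all $i$. Put $a_i(x):=\min\{1,K|x-x_i|\}$, and define

$$P_i^\pm:=(1-a_i)y_i\pm a_ib,\qquad S_y:=\max\Big\{\max_iP_i^-,\ \min\big\{W,\ \min_iP_i^+\big\}\Big\}. \tag{13}$$

At each $x$, the value $P_i^\pm(x)$ is a convex combination of two $L$-Lipschitz functions of $y$. Hence $y\mapsto S_y$ is $L$-Lipschitz. At a site $x_j$, we have $P_j^\pm=y_j$ and $P_i^\pm=\pm b$ for $i\ne j$. Therefore $S_y(x_j)=y_j$.

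It remains to check that (13) leaves $W=Z$ unchanged when $y=\Lambda Z$. Every simplex of $Z$ meets some $\Omega_i$, so it has $r(\sigma)\ge\min_i\rho_i$ by the proof of Lemma 7. As $\|Z\|_\infty\le2|y|$, the Lipschitz constant of $Z$ is at most $2|y|/\min_i\rho_i\le K\varepsilon|y|$. Where $a_i(x)<1$, this gives

$$P_i^+(x)-y_i=a_i(x)(b-y_i)\ge K\varepsilon|y|\,|x-x_i|\ge Z(x)-y_i.$$

Where $a_i(x)=1$, we have $P_i^+(x)=b\ge Z(x)$. Symmetrically, $P_i^-\le Z$. Thus $S_{\Lambda Z}=Z$.

Finally, all $W_i$ and $P_i^\pm$ are ReLU networks of bounded size. Computing the minima and maxima over $i$ by parallel binary trees gives the stated size and depth. ■

The construction is summarized below.

```
Def fit( x_1,...,x_m, y_1,...,y_m ):
    For i = 1,...,m:
        Find the radius ρ_i and the stencil Y_i   # depends only on the sites
        Compute F_i(y) as in Lemma 2              # a problem of bounded size
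    Form W by (12)
    Return S_y from (13)
```

## 7 The Approximation Error

A small $\eta$ is easy to get from a vector space spanned by nodal functions. We should therefore check that free meshes offer more. In this section, $d\ge2$, and $\kappa$ exceeds a suitable constant $\kappa_d$. Let

$$h:=\max_{x\in\mathcal X}\min_i|x-x_i|$$

be the fill distance, and assume $h\le\theta/2$. Call the sites *well spread* if $h\le C_0m^{-1/d}$. The constants $c,C>0$ below depend only on $d$, $\theta$, and, where relevant, $C_0$. Both proofs are in Appendix B.

Write the points of $\mathcal X$ as $(\xi,t)\in[0,1]^{d-1}\times[0,1]$. Let $\mathcal K$ be the class of functions

$$f(\xi,t)=u(\xi,t)+v(\xi,t)\operatorname{ReLU}(t-\psi(\xi)),$$

where $u,v,\psi$ are $C^2$ with all partial derivatives of order at most $2$ bounded by $1$, and $1/4\le\psi\le3/4$. These functions have a curved crease at an unknown location.

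**Proposition 10** ***Second-Order Accuracy Across Unknown Creases***
*Every $f\in\mathcal K$ has $\operatorname{dist}(f,\Sigma_{\kappa,\theta})\le Ch^2$. In contrast, for any $m$ sites and any vector space $V\subset C(\mathcal X)$ with $\eta(V)<\infty$,*

$$(1+\eta(V))\sup_{f\in\mathcal K}\operatorname{dist}(f,V)\ge c\,m^{-2/(d+1)}.$$

For well-spread sites and exact labels, (2) thus gives the rate $m^{-2/d}$ on $\mathcal K$. No vector space can deliver this rate through (1), however its sites are chosen. The next result needs no stability assumption on the competing space.

**Proposition 11** ***No Vector Space of Dimension $m$ Can Replace $\Sigma_{\kappa,\theta}$***
*If the sites are well spread and $\dim V\le m$, then some $1$-Lipschitz $Z\in\Sigma_{\kappa,\theta}$ has $\operatorname{dist}(Z,V)\ge c\,m^{-1/d}$.*

Our networks recover these functions exactly, while a vector space does no better on them, up to a constant, than a grid does on arbitrary Lipschitz functions.

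## 8 Future Work

The most pressing issue is the size of the constants. Theorem 8 gives unisolvence at a resolution that is polynomial in $d$ and $\kappa$, but it brings $\eta$ toward $1$ only at the rate $\theta^{1/(d+1)}$. The exponent comes from the successive scales in Lemma 6.

**Question:** *For fixed $d$ and $\kappa$, is $\eta(\Sigma_{\kappa,\theta})\le1+O(\theta)$ as $\theta\to0$?*

We also do not know whether meshes can be replaced by arbitrary partitions into well-sampled convex cells. The counterexample in Proposition 4 has non-convex regions, so it does not settle this. Finally, a practical method would need a cheaper local solver than the one in Appendix A.

## 9 Conclusion

A deterministic bound on the error at every input is compatible with adaptive multivariate ReLU models. Sampling each linear region does not suffice, but regularity of the underlying triangulations does, even when they are unknown and unrelated. A local Lipschitz extension then removes the training error and yields networks of linear size whose generalization constants are optimal up to $\varepsilon$.

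## Appendix A. Supplementary Proof on Computation

We use the following standard result (Basu et al., 2006, Chapters 13 and 14). Consider first-order formulas over the reals with rational coefficients, in which the number of variables, the number of polynomials, and the degrees are bounded. In time polynomial in the bit length of the coefficients, one can eliminate the quantifiers, decide whether the defined set is empty, and otherwise find a point of it with real algebraic coordinates of bounded degree.

**Proof 9 (item 3)** There are polynomially many candidates for $\rho_i$, by the bounds following its definition. Testing one amounts to deciding whether $m$ boxes cover a box. This can be done on the $O(m^d)$ cells cut out by their faces. The set $Y_i$ is found greedily.

An element of $G_i$ is specified by at most $N$ simplices and one affine function on each. Intersection in common faces, regularity, the inradius bound, meeting and covering $\Omega_i$, and continuity are first-order conditions of bounded size. Taking a closure adds boundedly many quantifiers. Hence the set $A_i$ and the relation $T_i(a)(x)=s$ have first-order descriptions of bounded size.

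The same is then true of the distance from the local labels to $A_i$. If this distance is non-zero, it is an algebraic number of bounded degree and polynomial bit length. The two enclosing powers of two can therefore be found in polynomial time. The proof of Lemma 2 requires only boundedly many grid cubes at these two scales. For each cube meeting $A_i$, its lexicographically first point $a$ has a description of bounded size. If the distance is zero, we take the local label vector itself as $a$.

For each of the boundedly many max–min patterns in $N$ affine functions, the requirement that the pattern equal $T_i(a)$ on $Q_i$ is a first-order condition on its coefficients. Some pattern is feasible, and we can compute coefficients for it. All weights of $F_i(y)$ can in this way be specified by one formula of bounded size. Formulas (12) and (13) add only rational weights, when $K$ is chosen rational. ■

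## Appendix B. Supplementary Proofs on Approximation

Let $n$ be the largest even integer not exceeding $\theta/h$, so that $n\ge\theta/(2h)$. Let $\mathcal T_n$ be the standard triangulation of the grid of spacing $1/n$, in which each small cube is divided according to the order of its coordinates. Each simplex has one edge in each coordinate direction. Any mesh whose simplices have diameter at least $1/n$ is $\theta$-sampled.

**Proof 10** Let $\Phi(\xi,t)$ be linear in $t$ on $[0,1/2]$ and on $[1/2,1]$, with values $0,\psi(\xi),1$ at $t=0,1/2,1$. Let $\Phi_n$ be its nodal interpolant on $\mathcal T_n$. The partial derivatives of $\Phi_n$ are difference quotients of $\Phi$ along edges. Hence $1/2\le\partial_t\Phi_n\le3/2$, and its other partial derivatives are bounded by $1$.

The map $(\xi,t)\mapsto(\xi,\Phi_n(\xi,t))$ is thus a piecewise affine homeomorphism of $\mathcal X$, with bi-Lipschitz constants depending only on $d$. It carries $\mathcal T_n$ to a $\kappa_d$-regular mesh with diameters between $1/n$ and $C/n$.

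On each new simplex, $t-\psi(\xi)$ is either non-negative at all vertices or non-positive at all vertices. Accordingly, put $g:=u+v\,(t-\psi)$ or $g:=u$. Then $f=g$ at the vertices. Since $t-\psi$ is within $Cn^{-2}$ of its affine interpolant, $|f-g|\le Cn^{-2}$ on the simplex. The $C^2$ function $g$ is also within $Cn^{-2}$ of its affine interpolant. So the nodal interpolant of $f$, which belongs to $\Sigma_{\kappa,\theta}$, has error at most $Ch^2$.

For the lower bound, let $k$ be the least integer with $k^{d+1}>m$. Divide the slab $3/8\le t\le5/8$ into $k^{d+1}$ boxes with base of side $1/k$ and height $1/(4k^2)$. One box has no site in its interior. Let $t_0$ be its middle height. Choose a smooth $\beta(\xi)\ge0$ supported inside its base, with derivatives of order at most $2$ bounded by $1$ and maximum $ck^{-2}\le1/(8k^2)$. Then

$$w:=\operatorname{ReLU}(t-t_0+\beta)-2\operatorname{ReLU}(t-t_0)+\operatorname{ReLU}(t-t_0-\beta)=\operatorname{ReLU}(\beta-|t-t_0|)$$

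vanishes at all sites, and each of the three ReLU functions in the middle expression belongs to $\mathcal K$. Applying (1) to $w$, with $S=0$ and $y=0$, gives

$$ck^{-2}=\|w\|_\infty\le(1+\eta(V))\operatorname{dist}(w,V)\le4(1+\eta(V))\sup_{f\in\mathcal K}\operatorname{dist}(f,V).\qquad■$$

**Proof 11** For $\Delta\in\mathcal T_n$ with barycentric coordinates $\lambda_0,\dots,\lambda_d$, and for $a\in[1,2]^{d+1}$, let $\varphi_{\Delta,a}:=\min_ja_j\lambda_j$ on $\Delta$ and $0$ elsewhere. This is a spline on the subdivision of $\Delta$ obtained by joining its facets to the point $p_{\Delta,a}$ where all $a_j\lambda_j$ agree. The barycentric coordinates of that point are at least $1/(2d+2)$, and each $\lambda_j$ is $2n$-Lipschitz. Consequently, every function

$$\frac1{4n}\sum_{\Delta\in\mathcal T_n}\pm\,\varphi_{\Delta,a} \tag{14}$$

is $1$-Lipschitz and belongs to $\Sigma_{\kappa,\theta}$.

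Since $n\ge c\,m^{1/d}$, there is an integer $J\le C$ with $d!\,n^dJ^d>m$. Put $s:=1/(3J)$, and consider the $J^d$ vectors $a$ with $a_0=1$ and $a_j\in\{1,1+3s,\dots,2-3s\}$ for $j\ge1$. For non-negative numbers, $\min_jb_j=\int_0^\infty\prod_j\mathbf 1_{\{t<b_j\}}\,dt$. Taking a difference in each variable gives, on $\Delta$,

$$g_{\Delta,a}:=\sum_{\omega\in\{0,1\}^{d+1}}(-1)^{d+1-\sum_j\omega_j}\varphi_{\Delta,a+s\omega}=\operatorname{ReLU}\Big(\min_j(a_j+s)\lambda_j-\max_ja_j\lambda_j\Big).$$

Where this is positive, $a_j-2s<\lambda_0/\lambda_j<a_j+s$ for all $j\ge1$. So no two of the functions $g_{\Delta,a}$ are positive at the same point. Also, $g_{\Delta,a}(p_{\Delta,a})\ge s/(2d+2)$.

There are more than $m$ points $p_{\Delta,a}$. Some signed measure $\nu$ on them, of total variation $1$, therefore annihilates $V$. Give each $g_{\Delta,a}$ the sign of the mass of $\nu$ at $p_{\Delta,a}$, and add. The resulting function has $\nu$-integral at least $s/(2d+2)$, and it equals $4n$ times a sum of $2^{d+1}J^d$ functions of the form (14). One of those functions has $\nu$-integral at least $c/n$, and so its distance from $V$ is at least $c/n$. Finally, comparing volumes gives $h\ge m^{-1/d}/2$, so $n\le2\theta m^{1/d}$. ■

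## References

O. Aichholzer, F. Aurenhammer, D. Alberts, and B. Gärtner. A novel type of skeleton for polygons. *Journal of Universal Computer Science*, 1(12):752–761, 1995.

A. Amir and D. Levin. High order approximation to non-smooth multivariate functions. arXiv:1604.02810, 2016.

F. Aràndiga, A. Cohen, R. Donat, and N. Dyn. Interpolation and approximation of piecewise smooth functions. *SIAM Journal on Numerical Analysis*, 43(1):41–57, 2005.

S. Basu, R. Pollack, and M.-F. Roy. *Algorithms in Real Algebraic Geometry*. Springer, second edition, 2006.

J. Berner, P. Grohs, and F. Voigtlaender. Learning ReLU networks to high uniform accuracy is intractable. *International Conference on Learning Representations*, 2023. arXiv:2205.13531.

A. Cohen, M. Dolbeault, O. Mula, and A. Somacal. Nonlinear approximation spaces for inverse problems. arXiv:2209.09314, 2022.

P. Grohs and M. Trödler. Full rank and stable sampling of tanh networks. arXiv:2611.25867, 2026.

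A. Harten. ENO schemes with subcell resolution. *Journal of Computational Physics*, 83(1):148–184, 1989.

R. Hong, H. Ghoukasian, and A. Kratsios. A closed-form formula for consistent Lipschitz regression on metric spaces with sparse neural network realizations. arXiv:2609.03129, 2026.

N. Keriven and R. Gribonval. Instance optimal decoding and the restricted isometry property. arXiv:1802.09905, 2018.

G. Lancien and B. Randrianantoanina. On the extension of Hölder maps with values in spaces of continuous functions. *Israel Journal of Mathematics*, 147:75–92, 2005.

M. Lind and P. Petrushev. Nonlinear nonnested 2-D spline approximation. arXiv:1506.07510, 2015.

E. J. McShane. Extension of range of functions. *Bulletin of the American Mathematical Society*, 40:837–842, 1934.

S. Ovchinnikov. Max-min representation of piecewise linear functions. *Beiträge zur Algebra und Geometrie*, 43(1):297–302, 2002.

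H. Whitney. Analytic extensions of differentiable functions defined in closed sets. *Transactions of the American Mathematical Society*, 36:63–89, 1934.

T. Winckelman and S. Foucart. A different perspective on out-of-sample generalization. Submitted to *Journal of Machine Learning Research*, 2026.
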